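# Byzantine-Resilient Distributed Q-Learning With Finitely Many Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article determines when resilient multiagent Q-learning can stop communicating. Agents on a directed network observe a common Markov decision process and private random costs, and some agents are Byzantine. Xie, Mou, and Sundaram proposed an event-triggered algorithm for $(2F+1)$-robust networks, with an asymptotic error bound but no bound on communication. On the same networks, we give an algorithm under which all reliable agents converge to a single Q-table. If $F\ge1$ and no two reliable agents have identical mean costs, they almost surely transmit only finitely many bits over the infinite horizon, under any attack. On every instance, their communication can be made to grow arbitrarily slowly. The error is within a factor of two of the best worst-case bound, and we show that the radius stated in the earlier work is not attainable in general. For known topologies, we extend the result to every network on which resilient learning is possible. There, communication stops unless the adversary can isolate a group of agents with identical mean costs, and a converse shows that no algorithm avoids this exception.**

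***Index Terms*— Byzantine agents, communication complexity, event-triggered communication, multiagent systems, reinforcement learning.**

## I. Introduction

In cooperative multiagent reinforcement learning, agents with private costs try to settle on a common value function and policy. The QD-learning algorithm of Kar, Moura, and Poor [2] does this by combining Q-learning with consensus. Byzantine agents generally make the exact optimum unreachable [3], [6], so resilient methods aim at a neighborhood of it whose size depends on how much the reliable agents differ [1], [3], [5].

Xie, Mou, and Sundaram [1] joined resilience with event-triggered communication. Their main theorem concerns an $F$-local adversary on a $(2F+1)$-robust graph [4]. It states that each reliable agent ends within $c$ of the optimal Q-table of the reliable agents, where $c$ is the largest distance between their individually optimal tables. It also confines the estimates to the range of those tables, and it yields the optimal policy when the action gaps are at least $2c$. Asymptotic agreement comes from [1, Prop. 3]. The estimates are not shown to converge, and the saving in communication is supported only by simulation.

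We ask how much communication such guarantees require. Stopping at a fixed time does not work, because the estimates at that time may be wrong. A fixed positive triggering threshold does not work either, because the permitted error scales with the unknown $c$, which may be zero. Moreover, a Byzantine agent can demand corrections forever. We show that communication can nevertheless end.

### A. Statement of Contributions

The first contribution is an algorithm that converges to a common limit and transmits finitely many bits in total (Theorem 1). Finiteness needs only that certain groups of agents, called quorums, do not have identical mean costs. Each agent knows only $N$, $F$, and its incoming links. By contrast, under Gaussian cost noise the trigger of [1] fires on a fraction of the samples tending to one (Proposition 4).

The second contribution is a matching converse. For known topologies, we identify the networks on which learning is possible and the instances on which communication can stop (Theorem 2). The lower bound allows randomization, real-valued messages, and signaling by silence.

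The third contribution is quantitative. For bounded costs, with high probability, the lifetime number of messages is logarithmic in the inverse heterogeneity (Proposition 7). On complete networks, finite communication also permits an error proportional to $F/N$ (Proposition 8).

The comparison with [1] requires one correction. Without a condition such as the action gap, no algorithm attains the radius $c$ when $\gamma>1/2$ (Proposition 5). We prove radius $c$ under the gap condition of [1], and otherwise a bound that is optimal within a factor of two.

### B. Comparison With Earlier Work

Lee and Panagou [7] obtain the exact optimum when links are attacked and all agents are reliable. Their algorithm communicates at every step. Maity and Mitra [8] tolerate adversarial agents with a number of rounds logarithmic in the sample size, using a trusted server and a common reward. Polylogarithmic communication over networks without adversaries is obtained in [9]. All these bounds grow with the horizon. We know of no earlier resilient Q-learning algorithm with finite total communication.

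Event-triggered and quantized resilient consensus [10], [11] start from fixed inputs. Our inputs only converge, at an unknown rate, and the required precision must itself be learned. This is closer to stabilizing consensus [19], where the inputs eventually stop changing.

Several of our tools have known origins. The voting rules follow the echo-and-amplify pattern of Bracha [14] and Srikanth and Toueg [15], with locally defined quorums as in federated voting [16]. Halving the step at a reversal is a form of Kesten's rule [17]. The network condition in Theorem 2 is the $F$-local form of the condition of Tseng and Vaidya [12], called 3-reach in [13]; those works also enumerate candidate fault sets. The converse combines the simulation technique of [18] with a measure-theoretic fooling-set argument in the spirit of [20].

### C. Organization of Article

Section II states the problem. Section III constructs two voting rules, and Section IV builds the learning algorithm on them. Section V establishes limitations. Section VI gives the main results, and Section VII concludes.

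*Notation:* $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $\log_2^+x=\max\{0,\log_2x\}$. We abbreviate "almost surely" as a.s.

## II. Problem Formulation

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, form a fixed directed graph $\mathcal G$. Agent $n$ receives messages from its neighbor set $\mathcal N_n$. A message sent at step $t$ arrives at step $t+1$, and the receiver knows which link carried it. An unknown set $\mathcal B\neq\mathcal V$ is Byzantine. Its members are omniscient and may send arbitrary, conflicting messages. The set $\mathcal R=\mathcal V\setminus\mathcal B$ is reliable. Only transmissions by reliable agents are counted.

All agents observe the trajectory $(\mathbf s_t,\mathbf a_t)$ of a Markov decision process with finite state and action spaces $\mathcal S,\mathcal A$, transition probabilities $p^a_{ss'}$, and discount factor $\gamma\in(0,1)$. Each agent also observes a private cost at each step. We write $i=(s,a)$ and $d=|\mathcal S||\mathcal A|$.

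*Assumption 1:* Given the past and $(\mathbf s_t,\mathbf a_t)=(s,a)$, the next state has law $p^a_{s\cdot}$, and the cost of reliable agent $n$ has a fixed law with finite mean $\bar r_n(s,a)$. Every pair is visited infinitely often a.s.

*Assumption 2:* The set $\mathcal B$ is $F$-local. Here a set $D\ne\mathcal V$ is $F$-local if $|\mathcal N_n\cap D|\le F$ for all $n\notin D$.

*Assumption 3:* The graph is $(2F+1)$-robust. That is, of any two disjoint nonempty sets of agents, one contains an agent with at least $2F+1$ neighbors outside that set.

These are Assumptions 2–5 of [1], where we read the random cost $r_n(s,a)$ as having the same law at each visit.

The Bellman operator of agent $n$ is the $\gamma$-contraction
$$(\mathcal T^n\mathbf Q)_{s,a}=\bar r_n(s,a)+\gamma\sum_{s'}p^a_{ss'}\min_{a'}Q_{s',a'}.$$
Let $\mathbf Q^{n*}$ be its fixed point, and let $\mathbf Q^{\mathcal R*}$ be the fixed point of $|\mathcal R|^{-1}\sum_{n\in\mathcal R}\mathcal T^n$. Every table $\mathbf Q$ has a value function $V_s=\min_aQ_{s,a}$. Define
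$$c=\max_{n,l\in\mathcal R}\|\mathbf Q^{n*}-\mathbf Q^{l*}\|,\qquad \Delta=\max_{n,l\in\mathcal R}\|\bar r_n-\bar r_l\|,$$
$$m_i=\min_{n\in\mathcal R}Q_i^{n*},\qquad M_i=\max_{n\in\mathcal R}Q_i^{n*},\qquad e(\mathbf Q)=\max_i\operatorname{dist}(Q_i,[m_i,M_i]).$$
The *gap condition* holds if, at each state $s$, all actions but one satisfy $Q^{\mathcal R*}_{s,a}-V_s^{\mathcal R*}\ge2c$. The separation condition of [1, Th. 1] implies it.

*Definition 1 (Consistency):* An algorithm with estimates $\mathbf Q^n_t$ is *consistent* on $\mathcal G$ if, under Assumptions 1 and 2 and for every attack, the following hold a.s.

1. $\|\mathbf Q_t^n-\mathbf Q_t^l\|\to0$ for all $n,l\in\mathcal R$.
2. If $c=0$, then $\mathbf Q_t^n\to\mathbf Q^{\mathcal R*}$ for all $n\in\mathcal R$.

The **problem of interest** is to find a consistent algorithm with small error and as little communication as possible. The answer depends on two kinds of sets.

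*Definition 2 (Quorums and Isolable Sets):* A nonempty set $C\subseteq\mathcal R$ is

- a *quorum* if each member has at most $F$ neighbors in $\mathcal R\setminus C$;
- *isolable* if some $F$-local set $D$, disjoint from $C$, satisfies $\mathcal N_n\subseteq C\cup\mathcal B\cup D$ for all $n\in C$;
- *homogeneous* if its members have the same mean cost vector.

An isolable set cannot rule out that all its reliable outside neighbors are Byzantine.

*Lemma 1:* The set $\mathcal R$ is isolable, and every isolable set is a quorum. Under Assumptions 2 and 3, any two quorums intersect. If also $F\ge1$, every quorum has at least two members.

*Proof:* For $\mathcal R$, take $D=\emptyset$. If $C$ is isolable and $n\in C$, the neighbors of $n$ in $\mathcal R\setminus C$ lie in $D$, so there are at most $F$ of them. A member of a quorum has at most $2F$ neighbors outside it, so two disjoint quorums would violate robustness. If $F\ge1$ and $\{n\}$ were a quorum, the sets $\{n\}$ and $\mathcal V\setminus\{n\}$ would violate robustness. □

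## III. Resilient Voting Over a Directed Network

In our algorithm, a table changes only after a whole quorum has asked for the change. This section provides the mechanism.

A *ballot* is a label with a positive integer *rank*, and there are finitely many ballots of each rank. An agent may *vote* for a ballot, and a ballot may *pass* at an agent. Both events are permanent. We say that a ballot has passed if it has passed at some reliable agent. A ballot of rank $j$ is *open* at an agent if $j=1$, or if a ballot of rank at least $j-1$ passed there at an earlier step. Reliable agents vote only for open ballots.

*Definition 3 (Voting Rule):* A voting rule for a family $\mathcal C$ of subsets of $\mathcal R$ guarantees the following under every attack.

- (V1) If a ballot has passed by step $t$, all members of some $C\in\mathcal C$ have voted for it by step $t$.
- (V2) If all reliable agents vote for a ballot, it eventually passes at all of them.
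- (V3) If a ballot passes at one reliable agent, it eventually passes at all of them.
- (V4) There is a finite function $\varphi$, independent of the data and the attack, such that each reliable agent sends at most $\varphi(j)$ bits as long as all reliable votes have rank at most $j$.

### A. Voting With Local Information

**Rule A.** For each ballot, an agent keeps a level in $\{0,\dots,2N\}$, initially $0$, and broadcasts the level when it changes. It records the highest level announced by each neighbor, initially $0$. At each step, it replaces its level $\ell$ by the largest of $\ell$ and the applicable values below.

- (A1) The value $1$, if it has voted for the ballot.
- (A2) The value $\ell+1$, if $1\le\ell<2N$ and at most $F$ neighbors are recorded below $\ell$.
- (A3) The value $N$, if at least $F+1$ neighbors are recorded at $N$ or above.

The ballot passes at the agent when the level reaches $2N$.

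*Proposition 1:* Suppose Assumption 2 holds and any two quorums intersect. Then Rule A is a voting rule for the quorums, and the delays in (V2) and (V3) are at most $2N$ steps. A reliable agent sends at most $2N$ messages per ballot. It sends none unless it, or a whole quorum, has voted for that ballot.

### B. Voting With a Known Topology

Let $D$ be $F$-local. A *$D$-sweep* of a permanent local property works as follows. Each agent $n\notin D$ keeps a counter, initially $0$, and broadcasts its changes. The counter becomes $1$ when the property holds at $n$. It rises from $j$ to $j+1$, for $1\le j<N$, once all neighbors outside $D$ have announced at least $j$. The sweep *completes* at $n$ when the counter reaches $N$.

**Rule B.** Agent $n$ stores messages about a ballot but does not act on them until the ballot is open at $n$. It then applies the following rules, where $D$ ranges over the $F$-local sets not containing $n$.

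- (B1) It becomes *ready* if some $D$-sweep of "has voted" completes at $n$.
- (B2) It raises and broadcasts flag $D$, once, if it is ready or a neighbor outside $D$ has raised flag $D$.
- (B3) It becomes ready if it has raised all its flags.
- (B4) The ballot passes at $n$ if some $D$-sweep of "is ready" completes at $n$.

*Proposition 2:* Suppose Assumption 2 holds and any two isolable sets intersect. Then Rule B is a voting rule for the isolable sets.

Both propositions are proved in Appendix B.

## IV. Vote-Triggered Q-Learning

### A. The Algorithm

Each agent keeps a private estimate $\hat{\mathbf Q}^n_t$, which it never transmits. This is the optimal Q-table of the model given by its empirical mean costs and the empirical transition frequencies before step $t$. It is zero until every pair has been sampled.

Let $Y_i^n(t)$ be the average, over past visits to $i$, of the observed cost plus $\gamma V^{n*}_{s'}$, where $s'$ is the next state. The empirical Bellman operator is a $\gamma$-contraction that maps $\mathbf Q^{n*}$ to $Y^n(t)$. Hence
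$$\|\hat{\mathbf Q}_t^n-\mathbf Q^{n*}\|\le\frac{\|Y^n(t)-\mathbf Q^{n*}\|}{1-\gamma}\to0\quad\text{a.s.},\tag{1}$$
by the strong law of large numbers along the visits to each pair.

The output $\mathbf Q^n_t$ is encoded by words. Fix a scale $H>0$ and put $h_k=H2^{-k}$. For a word $w=\sigma_1\cdots\sigma_q$ of signs, define
$$x(w)=\sum_{j=1}^q\sigma_jh_{\nu_j},$$
where $\nu_j$ is the number of sign changes in $\sigma_1\cdots\sigma_j$. Thus $x(w)$ is the endpoint of a walk from $0$ whose step is halved at each reversal.

There are two kinds of ballots. A *move ballot* $(i,w)$, with $w$ nonempty, has rank $|w|$. A *tolerance ballot* $(k+1;w_1,\dots,w_d)$, with $k\ge0$, has rank $1+\max\{k,|w_1|,\dots,|w_d|\}$.

The remaining parameters are a number $\varepsilon\in[0,1/N)$, an infinite set $\mathbb T$ of voting steps, and margins $\beta_t\ge0$ with $\beta_t\to0$ a.s. Except in Proposition 7, one may take $\beta_t=0$.

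**Algorithm 1: Vote-Triggered Q-Learning (agent $n$, step $t$)**

1. For each $i$, let $w_i$ be the longest word such that $(i,w_i)$ passed at $n$ before step $t$. Break ties lexicographically, and use the empty word if there is none. Let $k$ be the largest first entry of a tolerance ballot that passed at $n$ before step $t$, or $0$ if there is none.
2. Output $Q_i^n(t)=x(w_i)$ for each $i$, and compute $\hat{\mathbf Q}^n_t$.
3. If $t\in\mathbb T$, vote for $(i,w_i\sigma)$ for each $i$ and sign $\sigma$ such that
$$\sigma\big(\hat Q_i^n(t)-Q_i^n(t)\big)>\varepsilon h_k+2\beta_t.\tag{2}$$
4. If $t\in\mathbb T$ and $\varepsilon>0$, vote for $(k+1;w_1,\dots,w_d)$ if
$$\|\hat{\mathbf Q}^n_t-\mathbf Q^n_t\|+2\beta_t<(1+\varepsilon)h_k.\tag{3}$$
5. Execute one step of the voting rule.

We call $(k;w_1,\dots,w_d)$ the agent's *state*. Test (2) asks to move an entry that is off by more than the tolerance $\varepsilon h_k$. Test (3) asks to halve the tolerance, and the request succeeds only if a whole quorum is close to the table. The tolerance therefore stops shrinking once it reaches the scale on which the agents differ.

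### B. Convergence Analysis of Algorithm 1

*Proposition 3:* Let Assumption 1 hold. Suppose Algorithm 1 uses a voting rule for a pairwise intersecting family $\mathcal C$ that contains $\mathcal R$. Then the following hold a.s. under every attack.

1. All reliable estimates converge to one table $\mathbf Q^\infty$, and $e(\mathbf Q^\infty)\le\varepsilon c$.
2. If $\varepsilon>0$ and no member of $\mathcal C$ is homogeneous, the reliable agents send finitely many bits, and $\mathbf Q^n_t=\mathbf Q^\infty$ for all $n\in\mathcal R$ and all large $t$.
3. Each reliable agent sends at most $\varphi(|\mathbb T\cap[0,t]|)$ bits through step $t$.

The proof is in Appendix C.

## V. Limitations of Distributed Learning Algorithms

Call an instance *Gaussian* if each cost is its mean plus independent standard normal noise, and the trajectory is generated independently of the costs and messages.

We begin with the trigger of [1]. At the $k$th visit to a pair, an agent transmits if its entry differs from the last transmitted value by at least $\psi(k)$. The learning rates $\zeta_k$ there satisfy $\psi(k)/\zeta_k\to0$ and $\zeta_{k-1}/\zeta_k\to1$.

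*Proposition 4:* On a Gaussian instance with $\mathcal B=\emptyset$, each agent running [1, Algorithm 3] transmits on a fraction of the visits to each pair that tends to one a.s.

*Proof:* Let $\xi$ be the agent's cost noise at visit $k-1$. The difference tested at visit $k$ is $\zeta_{k-1}\xi$ plus a quantity determined by the other data through that transition. Given those data, silence has probability at most $2\psi(k)/(\sqrt{2\pi}\,\zeta_{k-1})$, which tends to zero. The strong law for bounded martingale differences gives the claim. □

The next result determines what accuracy can be required.

*Proposition 5:* For every $F$, there is a $(2F+1)$-robust graph and an instance with $\mathcal B=\emptyset$ and $c=\Delta=1$ on which every algorithm satisfying part 2 of Definition 1 leaves some agent with limiting error at least $1/(2(1-\gamma))$.

*Proof:* Take a clique of $4F+1$ agents, together with $4F+1$ listeners who hear the whole clique and are heard by nobody. Of two disjoint nonempty sets, one contains at most $2F$ clique agents. Each of its members has at least $2F+1$ neighbors outside it, so the graph is robust.

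Use one state, two actions, and costs $(0,1)$ in the clique. If the listeners also have costs $(0,1)$, then $c=0$, so the clique converges to the table $(0,1)$. The clique behaves identically when the listeners have costs $(1,0)$. In that instance $c=\Delta=1$, and both entries of $\mathbf Q^{\mathcal R*}$ equal $1/(2(1-\gamma))$. □

An algorithm with radius $c$ would satisfy part 2 of Definition 1. Hence the unconditional radius $c$ in [1, Th. 1] cannot hold for $\gamma>1/2$.

Our main negative result concerns communication. It applies to algorithms that know $\mathcal G$, use randomness, and send real numbers.

*Proposition 6:* Suppose an algorithm is consistent on $\mathcal G$, and let $\mathcal B$ be $F$-local.

1. Any two isolable sets intersect.
2. Let $|\mathcal R|\ge2$ and let $C$ be isolable. Take any Gaussian instance satisfying Assumption 1 in which $C$ is homogeneous, and add $z\in\mathbb R$ to all costs of the agents in $C$. For all but countably many $z$, there is an attack under which the reliable agents a.s. transmit at infinitely many steps.

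The proof is in Appendix D.

## VI. Resilient Q-Learning With Finite Communication

### A. Main Results

*Theorem 1:* Under Assumptions 1–3, Algorithm 1 with Rule A guarantees the following a.s., whatever the Byzantine agents do.

1. **Convergence.** All reliable estimates converge to one table $\mathbf Q^\infty$, with
$$m_i-\varepsilon c\le Q_i^\infty\le M_i+\varepsilon c\quad\text{for all }i.\tag{4}$$
2. **Accuracy.** The limit satisfies
$$\|\mathbf V^\infty-\mathbf V^{\mathcal R*}\|\le\|\mathbf Q^\infty-\mathbf Q^{\mathcal R*}\|\le\frac{\min\{c,\Delta\}}{1-\gamma}.\tag{5}$$
Under the gap condition, both errors are at most $c$, and each reliable agent's greedy policy is eventually optimal for the average reliable cost.
3. **Finite communication.** If $\varepsilon>0$ and no quorum is homogeneous, the reliable agents send finitely many bits in total and hold exactly $\mathbf Q^\infty$ after finitely many steps. The condition on quorums holds whenever $F\ge1$ and the reliable mean cost vectors are pairwise distinct.
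4. **Arbitrarily slow growth.** For any nondecreasing unbounded function $g$, one can choose $\mathbb T$ so that, on every instance, each reliable agent sends at most $g(t)$ bits through step $t$ for all large $t$.

*Proof:* By Lemma 1 and Proposition 1, Proposition 3 applies to the family of quorums. This gives part 1 and the first claim of part 3. The second claim follows because quorums have at least two members when $F\ge1$. Part 2 follows from part 1 and Lemma 2 in Appendix A, since minimization over actions is nonexpansive. For part 4, choose $\mathbb T=\{t_1<t_2<\cdots\}$ with $g(t_j)\ge\varphi(j)$. □

*Theorem 2:* A consistent algorithm exists on $\mathcal G$ if and only if, for every $F$-local $\mathcal B$, any two isolable sets intersect. On each such graph, under Assumptions 1 and 2, Algorithm 1 with Rule B satisfies parts 1, 2, and 4 of Theorem 1. Moreover:

1. If no isolable set is homogeneous and $\varepsilon>0$, it a.s. sends finitely many bits under every attack.
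2. If some isolable set is homogeneous and $|\mathcal R|\ge2$, every consistent algorithm can be forced to transmit forever on Gaussian instances, apart from the countably many shifts in Proposition 6.

*Proof:* Necessity of the graph condition and part 2 are Proposition 6. Under the condition, Propositions 2 and 3 apply to the isolable sets, and the remaining conclusions follow as in Theorem 1. Convergence to a common limit satisfying (5) implies consistency. □

*Remark 1:* With $\varepsilon=0$, (4) is an entrywise strengthening of the range bounds (19)–(20) of [1], and parts 2 and 4 still hold. Finite communication costs only the slack $\varepsilon c$ in (4), with $\varepsilon>0$ as small as desired. Bound (5) implies the bound $\Delta/(1-\gamma)$ of [1, Remark 9]. By Proposition 5, its constant cannot be reduced below $1/2$.

*Remark 2:* The graph condition in Theorem 2 is strictly weaker than Assumption 3. For example, it holds on complete graphs with $3F+1\le N\le4F$, which are not $(2F+1)$-robust. However, Rule B may use exponentially many messages in $N$ per ballot, whereas Rule A uses at most $2N$ per agent.

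*Remark 3:* The agents need not know that the last message has been sent. They keep sampling and listening, and they resume voting if their private estimates move. This is why the guarantees hold with probability one.

### B. Number of Messages

Let
$$\kappa=\min_{C\text{ a quorum}}\ \max_{n,l\in C}\|\mathbf Q^{n*}-\mathbf Q^{l*}\|.$$
This number is positive exactly when no quorum is homogeneous. The agents do not know it. Let $K_t$ be the least number of samples of any pair before step $t$.

*Proposition 7:* In Theorem 1, suppose the costs lie in $[0,1]$. Fix $p\in(0,1)$, let every step be a voting step, and set
$$H=\frac1{1-\gamma},\qquad\beta_t=H^2\sqrt{\frac{\ln(4NdK_t^2/p)}{2K_t}},\qquad\Lambda_t=4+\log_2^+\frac{H}{\varepsilon\kappa+\beta_t},$$
with $\beta_t=\infty$ if $K_t=0$. With probability at least $1-p$, the following hold for all $t$.

1. Each reliable agent sends at most $20Nd\Lambda_t$ messages through step $t$, each of $O(d\Lambda_t+\log N)$ bits.
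2. At all but $25Nd\Lambda_t$ steps $\tau\le t$, all reliable agents hold the same table $\mathbf Q_\tau$, and $e(\mathbf Q_\tau)\le\varepsilon c+6\beta_\tau$.

The proof is in Appendix E. On this event, the message count is $O(Nd\log t)$ for every instance. If $\varepsilon\kappa>0$, the count over the entire infinite horizon is at most
$$20Nd\left(4+\log_2\frac1{(1-\gamma)\varepsilon\kappa}\right).$$

### C. Smaller Error on Complete Networks

The example in Proposition 5 relies on agents that nobody hears. When all agents hear each other, finite communication permits a smaller error.

Modify Algorithm 1 as follows. At step $0$, and whenever its last report is more than $(1-\gamma)\varepsilon h_k$ from its empirical mean cost vector, an agent broadcasts a rational report within half that distance. For each $i$, it sorts the $N$ latest reports, including its own and treating missing or malformed reports as zero. It averages those in positions $F+1,\dots,N-2F$ to get $r_i^-$, and those in positions $2F+1,\dots,N-F$ to get $r_i^+$.

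Let $\mathbf Q^\pm$ be the optimal tables for the costs $r^\pm$ and the empirical transitions. In place of (2), the agent votes to move up if $Q_i^--Q_i^n(t)>2\varepsilon h_k$, and down if $Q_i^n(t)-Q_i^+>2\varepsilon h_k$.

*Proposition 8:* Let $\mathcal G$ be complete, with $F\ge1$ and $N\ge3F+1$, and let $\varepsilon>0$. Under Assumptions 1 and 2, the modified algorithm with Rule A converges a.s. to a common table with
$$\|\mathbf Q^\infty-\mathbf Q^{\mathcal R*}\|\le\Big(\frac{3F}N+12\varepsilon\Big)\frac{\Delta}{1-\gamma}.$$
It a.s. sends finitely many bits unless some $N-2F$ reliable agents have identical mean costs.

The proof is in Appendix F.

## VII. Conclusion

Reliable agents can agree on an accurate Q-table and then remain silent, despite persistent noise and Byzantine attacks. On a known network where learning is possible, the only obstruction is an isolable group with identical mean costs. Even then, any unbounded communication budget suffices. We have not determined whether the dependence on $N$ and $d$ in Proposition 7 is optimal, or whether Rule B can be replaced by a rule of polynomial cost.

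## Appendix A: Preliminary Lemmas

*Lemma 2:* If $e(\mathbf Q)\le\varepsilon c$ with $\varepsilon<1/N$, then $\|\mathbf Q-\mathbf Q^{\mathcal R*}\|\le\min\{c,\Delta\}/(1-\gamma)$. Under the gap condition, this error is at most $c$, and all tables sufficiently near $\mathbf Q$ have only optimal greedy actions.

*Proof:* Put $\lambda=1-1/|\mathcal R|$, so that $\lambda+\varepsilon<1$. By the definition of $e$,
$$\|\mathbf Q-\mathbf Q^{\mathcal R*}\|\le\max_{n\in\mathcal R}\|\mathbf Q^{n*}-\mathbf Q^{\mathcal R*}\|+\varepsilon c.\tag{6}$$
An optimal table is $1/(1-\gamma)$-Lipschitz in the mean costs. So the maximum in (6) is at most $\lambda\Delta/(1-\gamma)$, and $c\le\Delta/(1-\gamma)$. This gives the bound in terms of $\Delta$.

Let $\bar{\mathbf Q}$ and $\bar{\mathbf V}$ be the averages of $\mathbf Q^{n*}$ and $\mathbf V^{n*}$ over $\mathcal R$. Then $\|\bar{\mathbf Q}-\mathbf Q^{n*}\|\le\lambda c$. The Bellman residual of $\bar{\mathbf Q}$ for the averaged operator is the average of $\mathcal T^n\bar{\mathbf Q}-\mathcal T^n\mathbf Q^{n*}$, which has norm at most $\gamma\lambda c$. Thus $\|\bar{\mathbf Q}-\mathbf Q^{\mathcal R*}\|\le\gamma\lambda c/(1-\gamma)$, and the maximum in (6) is at most $\lambda c/(1-\gamma)$. This gives the bound in terms of $c$.

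Now assume the gap condition. If $c=0$, then $\mathbf Q=\mathbf Q^{\mathcal R*}$ and the claims follow. Let $c>0$ and put $u=\mathbf V^{\mathcal R*}-\bar{\mathbf V}$. We have $u\ge0$, because $\mathbf V^{\mathcal R*}$ averages the agents' costs under one common policy. The Bellman equations give
$$Q^{\mathcal R*}_{s,a}-\bar Q_{s,a}=\gamma\sum_{s'}p^a_{ss'}u_{s'}.$$
At a state $s$ maximizing $u$, every action therefore satisfies
$$0\le Q^{\mathcal R*}_{s,a}-V^{\mathcal R*}_s\le\bar Q_{s,a}-\bar V_s-(1-\gamma)u_s.\tag{7}$$
Let $a$ be optimal at $s$ for a reliable agent $n$. Then $Q^{l*}_{s,a}-V_s^{l*}\le2c$ for all $l\in\mathcal R$, with value zero for $l=n$. The right side of (7) is thus below $2c$, so $a$ is the unique minimizer of $Q^{\mathcal R*}_{s,\cdot}$.

This holds for every $n$. Hence $\bar Q_{s,a}=\bar V_s$, and (7) forces $u=0$. It follows that $\mathbf Q^{\mathcal R*}=\bar{\mathbf Q}$. By (6), the error is at most $(\lambda+\varepsilon)c<c$, which is less than half the gap. □

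*Lemma 3:* Consider a consistent algorithm on a Gaussian instance. Let $C$ be isolable and homogeneous, with optimal table $\mathbf q$. The Byzantine agents can choose their messages to $C$ so that $\mathbf Q^n_t\to\mathbf q$ a.s. for all $n\in C$, whatever they send to other agents.

*Proof:* Take $D$ from Definition 2. The adversary simulates a copy of each agent in $\mathcal V\setminus(C\cup D)$. The copies run the algorithm on the common trajectory, with the mean costs of $C$ and fresh Gaussian noise. Along the edges of $\mathcal G$, they hear the real agents in $C$ and the other copies, and they hear nothing from $D$. Each agent in $\mathcal B\setminus D$ sends to $C$ what its copy sends. Agents in $\mathcal B\cap D$ send nothing to $C$.

All neighbors of $C$ lie in $C\cup\mathcal B\cup D$. Hence $C$ and the copies form a legitimate execution with Byzantine set $D$ and $c=0$. Part 2 of Definition 1 applies to that execution. □

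## Appendix B: Proofs of Propositions 1 and 2

We use the fact that among $N+1$ nested nonempty subsets of $\mathcal V$, two consecutive ones coincide.

*Proof of Proposition 1:* Fix a ballot, and let $A_j$ be the set of reliable agents with level at least $j$.

Consider the end of the first step at which $A_N\ne\emptyset$. No reliable agent has yet used (A3), since that requires a reliable neighbor already at level $N$ or above. Choose $0\le j<N$ with $A_j=A_{j+1}$. If $j=0$, this set is $\mathcal R$. Otherwise, each member reached level $j+1$ by (A2), so it has at most $F$ reliable neighbors outside $A_j$. In both cases $A_{j+1}$ is a quorum, and its members have voted by (A1). This proves (V1).

The same argument shows that (A3) is used only after a quorum has voted. Levels only increase, so the claims about messages and (V4) follow.

Suppose all reliable levels are at least $j$, where $1\le j<2N$. At the next step, only Byzantine neighbors can be recorded below $j$, so all reliable levels become at least $j+1$. This proves (V2) and its delay.

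Suppose the ballot passes at a reliable agent. Then $A_j=A_{j+1}\ne\emptyset$ for some $N\le j<2N$. Levels above $N$ are reached only by (A2), so $A_N$ contains a quorum. While $\mathcal R\setminus A_N$ is nonempty, it misses that quorum and hence is not a quorum. One of its members then has $F+1$ neighbors in $A_N$ and joins $A_N$ at the next step. Thus $A_N=\mathcal R$ within $N$ steps. By the preceding paragraph, the ballot passes everywhere within $N$ more. □

*Proof of Proposition 2:* Suppose a $D$-sweep completes at a reliable agent. Let $A_j$ be the set of agents in $\mathcal R\setminus D$ with counter at least $j$, and choose $0\le j<N$ with $A_j=A_{j+1}$. All neighbors of $A_{j+1}$ lie in $A_j\cup\mathcal B\cup D$. So $A_{j+1}$ is an isolable set on which the swept property holds. Conversely, if all reliable agents take part and have the property, the $\mathcal B$-sweep completes at all of them. Applying this twice proves (V2).

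A reliable agent raises flag $\mathcal B$ only after some reliable agent is ready. Hence the first reliable agent to become ready does so by (B1). Passing requires a ready reliable agent, so (V1) follows.

We prove (V3) by induction on the step at which a ballot first passes. Such a ballot has rank one, or it was opened by a ballot that passed earlier. In either case it is eventually open at all reliable agents. By (B4), some isolable set $C$ is ready.

Fix $n\in\mathcal R$ and an $F$-local set $D$ not containing $n$. The agents with a path to $n$ avoiding $\mathcal B\cup D$, including $n$, form an isolable set. This set meets $C$, so flag $D$ travels from $C$ to $n$ by (B2). Every reliable agent therefore becomes ready by (B3), and the ballot passes everywhere.

Finally, if all reliable votes have rank at most $j$, then by (V1) only ballots of rank at most $j+1$ are open. There are finitely many, and each causes a bounded number of messages. This proves (V4). □

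## Appendix C: Proof of Proposition 3

Every vote in Algorithm 1 is for an open ballot. By (V1) and induction, a vote at the $j$th voting step has rank at most $j$. Part 3 follows from (V4). Also, no vote of rank $j$ is cast before step $j-1$.

Fix a sample path on which (1) holds for all reliable agents and $\beta_t\to0$. The rest of the argument is deterministic.

Each agent's index $k$ is nondecreasing. By (V3), these indices have a common limit $k_\infty\le\infty$. Put $\rho=\varepsilon h_{k_\infty}$, with $h_\infty=0$. Each agent's tolerance $\varepsilon h_k$ decreases to $\rho$.

*Step 1: Late moves point toward a fixed interval.* Fix $i$. Let $W$ consist of the empty word and all $w$ such that $(i,w)$ ever passes. A reliable agent votes only to extend its current word, so (V1) shows that $W$ is closed under taking prefixes. Define
$$L=\max_{C\in\mathcal C}\min_{n\in C}Q_i^{n*}-\rho,\qquad U=\min_{C\in\mathcal C}\max_{n\in C}Q_i^{n*}+\rho.$$
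Pairwise intersection gives $U-L\ge2\rho$. Since $\mathcal R\in\mathcal C$, we also have $L\ge m_i-\rho$ and $U\le M_i+\rho$.

Let $\eta>0$. Choose $j_0$ such that all private estimation errors are below $\eta$ from step $j_0$ on. By (V1) and (2), every word with $|w|\ge j_0$ satisfies
$$w{+}\in W\ \Rightarrow\ x(w)<L+\eta,\qquad w{-}\in W\ \Rightarrow\ x(w)>U-\eta.\tag{8}$$

*Step 2: The case of infinite $W$.* Steps have size at most $H$. So (8) confines all $x(w)$, $w\in W$, to a bounded interval, say of length $J$. A run of equal signs with step $h_\nu$ has at most $J/h_\nu$ letters. Hence the number of sign changes in $w\in W$ tends to infinity with $|w|$, uniformly over $W$.

Take a sufficiently long $w\in W$, and let its last sign change be between letters $j$ and $j+1$. Then $j>j_0$, and every step from letter $j$ onward is smaller than $\eta$.

Suppose letter $j$ is $+$. By (8), that step ends below $L+2\eta$, and all later steps go down. The final step starts above $U-\eta$, so it ends above $U-2\eta$. The case where letter $j$ is $-$ is symmetric. In both cases,
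$$U-2\eta<x(w)<L+2\eta.$$
Since $\eta$ is arbitrary, $L=U$, $\rho=0$, and $x(w)\to L$ as $|w|\to\infty$ in $W$. By (V3), the length of each reliable agent's word tends to infinity. So all $Q_i^n(t)$ converge to $L\in[m_i,M_i]$.

*Step 3: The case of finite $W$.* By (V3), all reliable agents eventually hold the same longest word $w$. If $x(w)<m_i-\rho$, they all eventually satisfy (2) with $\sigma=+$. Then (V2) puts $w{+}$ in $W$, a contradiction. The same argument excludes $x(w)>M_i+\rho$.

Steps 2 and 3 give a common limit with $e(\mathbf Q^\infty)\le\rho$.

*Step 4: The final tolerance.* If $\rho=0$, part 1 is proved. Suppose $\rho>0$, and write $h=h_{k_\infty}$. By Step 2, $W$ is finite for every $i$, so the reliable agents eventually hold one fixed state. If $h>c$, then
$$\|\mathbf Q^{n*}-\mathbf Q^\infty\|\le c+\rho<(1+\varepsilon)h\quad\text{for all }n\in\mathcal R.$$
All reliable agents then eventually satisfy (3) and vote for the same tolerance ballot. It passes, contradicting the definition of $k_\infty$. Thus $h\le c$ and $\rho\le\varepsilon c$, which proves part 1.

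When $\rho>0$, each agent goes through finitely many states. The ranks of its votes are therefore bounded, and communication is finite by (V4).

*Step 5: Endless refinement implies homogeneity.* Suppose $\varepsilon>0$ and $\rho=0$, so that $k_\infty=\infty$. The family $\mathcal C$ is finite. By (V1), one $C\in\mathcal C$ votes for tolerance ballots with arbitrarily large $k$, and hence at arbitrarily late steps. Taking limits in (3) gives $\mathbf Q^{n*}=\mathbf Q^\infty$ for every $n\in C$. The Bellman equation determines $\bar r_n$ from $\mathbf Q^{n*}$, so $C$ is homogeneous. Under the hypothesis of part 2 we therefore have $\rho>0$, and Step 4 completes the proof. □

## Appendix D: Proof of Proposition 6

Suppose two isolable sets are disjoint. Give them the constant mean costs $0$ and $1$, and apply Lemma 3 to both. Their limits differ, which contradicts agreement. This proves part 1.

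For part 2, let $\mathbf q(z)=\mathbf q(0)+z\mathbf 1/(1-\gamma)$ be the optimal table of the agents in $C$. If $C=\mathcal R$, the Byzantine agents stay silent. Otherwise, they use Lemma 3 toward $C$ and send nothing to $\mathcal R\setminus C$. Let $\mathbb P_z$ be the resulting law. By consistency, every reliable estimate converges to $\mathbf q(z)$, $\mathbb P_z$-a.s.

Suppose the claim fails. Then there are a step $t_0$ and an uncountable set $Z$ such that, for each $z\in Z$, with positive probability no reliable agent transmits from step $t_0$ on.

Let $X$ collect the whole trajectory, all random seeds of the algorithm, and all real and simulated costs through step $t_0$. It determines the messages sent before $t_0$, by a map that does not depend on $z$. Changing mean costs only shifts finitely many Gaussian coordinates of $X$. Hence the laws of $X$ for all choices of mean costs have the same null sets.

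Let $X_n$ be the later costs of reliable agent $n$. Given $X$, these sequences are independent, and the law of $X_n$ depends only on the mean costs of $n$.

*Case $C\ne\mathcal R$.* Fix $n\in\mathcal R\setminus C$. Its mean costs do not depend on $z$, so the laws of $(X,X_n)$ also have the same null sets for all $z$. Let $f(X,X_n)$ be the limit, when it exists, of the estimates that $n$ would produce if it received only the messages sent before $t_0$. For each $z\in Z$, the event $\{f=\mathbf q(z)\}$ has positive probability under $\mathbb P_z$, and hence under $\mathbb P_0$. These are uncountably many disjoint events, which is impossible.

*Case $C=\mathcal R$.* Let $G_{n,z}$ be the event that agent $n$, if it received only the messages sent before $t_0$, would be silent from $t_0$ on and converge to $\mathbf q(z)$. This event is determined by $(X,X_n)$. Let $\Omega_z$ be the set of values of $X$ for which
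$$\mathbb P_z(G_{n,z}\mid X)>0\quad\text{for all }n\in\mathcal R.$$
For $z\in Z$, this set has positive probability under $\mathbb P_z$, and hence under $\mathbb P_0$. Since $Z$ is uncountable, there are $z\ne z'$ such that $\Omega_z\cap\Omega_{z'}$ has positive probability.

Now give one reliable agent $l$ the shift $z'$, and give the others the shift $z$. The set $\Omega_z\cap\Omega_{z'}$ still has positive probability. By conditional independence, so does the event
$$G_{l,z'}\cap\bigcap_{n\in\mathcal R\setminus\{l\}}G_{n,z}.$$
On this event, induction on time shows that nobody transmits from $t_0$ on. Agent $l$ then converges to $\mathbf q(z')$, while the others converge to $\mathbf q(z)$. This contradicts agreement. □

## Appendix E: Proof of Proposition 7

The samples averaged in $Y_i^n$ lie in $[0,H]$ and have conditional mean $Q_i^{n*}$. By the Azuma–Hoeffding inequality, the average of the first $j$ samples deviates by more than $H\sqrt{\ln(4Ndj^2/p)/(2j)}$ with probability at most $p/(2Ndj^2)$. This radius decreases in $j$. A union bound and (1) show that, with probability at least $1-p$,
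$$\|\hat{\mathbf Q}^n_\tau-\mathbf Q^{n*}\|\le\beta_\tau\quad\text{for all }n\in\mathcal R\text{ and all }\tau.$$
Work on this event. Fix $t$ with $K_t\ge1$, since otherwise there are no votes and the claims are trivial. Write $\Lambda=\Lambda_t$. Call a ballot *backed* if a quorum has voted for it by step $t$.

*Tolerance indices.* Suppose $(k+1;w_1,\dots,w_d)$ is backed. By (3), the optimal table of each voter is at distance less than $2h_k-\beta_t$ from the encoded table. Hence $\kappa+2\beta_t<8h_{k+1}$. Also $h_0=H\ge\kappa$. So every index held through step $t$ satisfies $k\le\Lambda-1$ and $h_k\ge\kappa/8$.

*Word lengths.* Fix $i$. Put $\delta=\varepsilon\kappa/8+\beta_t$ and $y=\max_C\min_{n\in C}Q_i^{n*}\in[0,H]$, where $C$ ranges over quorums. By (2) and quorum intersection, a backed upward move starts below $y-\delta$, and a backed downward move starts above $y+\delta$. Each word thus has at most one backed one-letter extension, so the backed words form a single chain.

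The first run of this chain can only be the single step from $0$ to $H$. Each later run has at most two letters, because two half-steps return to a point from which the opposite move was backed. A run with step $h_\nu$, $\nu\ge1$, follows a step of size $2h_\nu$ that crossed $[y-\delta,y+\delta]$. Hence $h_\nu>\delta$, so $\nu\le\Lambda-1$. Backed words therefore have length at most $2\Lambda-1$.

*Counting messages.* At most $2d\Lambda$ move ballots are backed, and at most $4d\Lambda$ receive a reliable vote. The sum $k+\sum_i|w_i|$ takes at most $3d\Lambda$ values, and it strictly increases whenever an agent's state changes. So each agent votes for at most $3d\Lambda$ tolerance ballots.

Two distinct backed tolerance ballots have a common voter, so they come from states with different sums. Hence at most $3d\Lambda$ tolerance ballots are backed. By Proposition 1, an agent transmits for at most $10d\Lambda$ ballots, with at most $2N$ messages each. A label and a level take $O(d\Lambda+\log N)$ bits. This proves part 1.

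*Accuracy.* At most $5d\Lambda$ ballots pass by step $t$. Call a step $\tau\le t-2N$ *quiet* if no ballot first passes during $[\tau-2N,\tau+2N]$. At most $5d\Lambda(4N+1)+2N\le25Nd\Lambda$ steps through $t$ are not quiet.

At a quiet step, the delay bound in (V3) shows that all reliable agents have the same state. Let $\mathbf Q$ be their table and $k$ their index. No ballot receives all their votes at this step. Indeed, such a ballot would pass by $\tau+2N$, so by quietness it would already have passed everywhere. But an agent never votes for a ballot that has already passed at it.

Thus (2) fails at some reliable agent for each $i$ and $\sigma$, which gives $e(\mathbf Q)\le\varepsilon h_k+3\beta_\tau$. This suffices if $\varepsilon=0$. Otherwise (3) also fails at some reliable agent, so
$$(1+\varepsilon)h_k\le c+e(\mathbf Q)+3\beta_\tau\le c+\varepsilon h_k+6\beta_\tau.$$
Hence $h_k\le c+6\beta_\tau$. Since $\varepsilon<1/2$, we obtain $e(\mathbf Q)\le\varepsilon c+6\beta_\tau$. □

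## Appendix F: Proof of Proposition 8

Here $|\mathcal B|\le F$ and $|\mathcal R|\ge2F+1$. Each quorum has at least $|\mathcal R|-F\ge N-2F$ members. So any two quorums intersect, and Proposition 1 applies. Define $\rho$ as in Appendix C, and put $E=3F\Delta/(N(1-\gamma))$.

Fix $i$. Let $z_1\le\dots\le z_{|\mathcal R|}$ be the reliable mean costs, and let $y_1\le\dots\le y_N$ be the reports held by a reliable agent. Reliable reports have error at most $\delta=(1-\gamma)\rho+o(1)$. Therefore
$$z_{j-F}-\delta\le y_j\le z_j+\delta\qquad(F<j\le N-F).$$
Let $\tilde r_i$ be the average of $z_{F+1},\dots,z_{N-2F}$. Then $r_i^-\le\tilde r_i+\delta$ and $r_i^+\ge\tilde r_i-\delta$.

The average of any $N-3F$ reliable means is within $3F\Delta/N$ of the full reliable average $\mu_i$. This applies to $\tilde r_i$. With the display above, it also gives $r_i^-\ge\mu_i-3F\Delta/N-\delta$ and $r_i^+\le\mu_i+3F\Delta/N+\delta$.

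Let $\tilde{\mathbf Q}$ be the optimal table for $\tilde r$, so that $\|\tilde{\mathbf Q}-\mathbf Q^{\mathcal R*}\|\le E$. Optimal tables are monotone in the costs and continuous in the transitions. Adding a constant to all costs adds that constant divided by $1-\gamma$. Hence
$$Q_i^{\mathcal R*}-E-\rho-o(1)\le Q_i^-\le\tilde Q_i+\rho+o(1),$$
$$\tilde Q_i-\rho-o(1)\le Q_i^+\le Q_i^{\mathcal R*}+E+\rho+o(1).$$

It follows that (8) holds with $L=\tilde Q_i-\rho$ and $U=\tilde Q_i+\rho$. If $W$ is infinite, Step 2 of Appendix C gives $\rho=0$ and the limit $\tilde Q_i$. If $W$ is finite, the argument of Step 3 puts the limit within $E+3\rho$ of $Q_i^{\mathcal R*}$. In both cases $\|\mathbf Q^\infty-\mathbf Q^{\mathcal R*}\|\le E+3\rho$.

If $\rho=\varepsilon h>0$, the argument of Step 4 gives a reliable agent $n$ with
$$(1+\varepsilon)h\le\|\mathbf Q^{n*}-\mathbf Q^\infty\|\le\frac{\Delta}{1-\gamma}+E+3\varepsilon h.$$
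Since $\varepsilon<1/N\le1/4$ and $E\le\Delta/(1-\gamma)$, we get $h\le4\Delta/(1-\gamma)$. This proves the error bound.

When $\rho>0$, voting uses finitely many bits as before. There are also finitely many reports, since between late reports the convergent empirical mean would have to move by at least $(1-\gamma)\rho/2$. When $\rho=0$, Step 5 yields a homogeneous quorum, which has at least $N-2F$ members. □

## References

[1] Y. Xie, S. Mou, and S. Sundaram, "Communication-efficient and resilient distributed Q-learning," *IEEE Trans. Neural Netw. Learn. Syst.*, 2024, doi: 10.1109/TNNLS.2023.3292036.

[2] S. Kar, J. M. F. Moura, and H. V. Poor, "QD-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations," *IEEE Trans. Signal Process.*, vol. 61, no. 7, pp. 1848–1862, 2013.

[3] Y. Xie, S. Mou, and S. Sundaram, "Towards resilience for multi-agent QD-learning," in *Proc. IEEE Conf. Decis. Control*, 2021, pp. 1250–1255.

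[4] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, pp. 766–781, 2013.

[5] Z. Wu, H. Shen, T. Chen, and Q. Ling, "Byzantine-resilient decentralized policy evaluation with linear function approximation," *IEEE Trans. Signal Process.*, vol. 69, pp. 3839–3853, 2021.

[6] Hairi et al., "On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks," 2024, *arXiv:2409.12882*.

[7] H. Lee and D. Panagou, "Fully Byzantine-resilient distributed multi-agent Q-learning," 2026, *arXiv:2604.02791*.

[8] S. Maity and A. Mitra, "Robust federated Q-learning with almost no communication," 2026, *arXiv:2609.20174*.

[9] S. Maity, F. Zhu, A. Mitra, and R. W. Heath Jr., "Variance-reduced Q-learning over static and time-varying networks," 2026, *arXiv:2607.21876*.

[10] Y. Wang and H. Ishii, "Resilient consensus through event-based communication," 2018, *arXiv:1811.00691*.

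[11] S. M. Dibaji, H. Ishii, and R. Tempo, "Resilient randomized quantized consensus," 2017, *arXiv:1710.06994*.

[12] L. Tseng and N. H. Vaidya, "Fault-tolerant consensus in directed graphs," in *Proc. ACM Symp. Princ. Distrib. Comput.*, 2015.

[13] D. Sakavalas, L. Tseng, and N. H. Vaidya, "Asynchronous Byzantine approximate consensus in directed networks," 2020, *arXiv:2004.09054*.

[14] G. Bracha, "Asynchronous Byzantine agreement protocols," *Inf. Comput.*, vol. 75, no. 2, pp. 130–143, 1987.

[15] T. K. Srikanth and S. Toueg, "Simulating authenticated broadcasts to derive simple fault-tolerant algorithms," *Distrib. Comput.*, vol. 2, pp. 80–94, 1987.

[16] D. Mazières, "The Stellar consensus protocol: A federated model for Internet-level consensus," Stellar Development Foundation, 2015.

[17] H. Kesten, "Accelerated stochastic approximation," *Ann. Math. Statist.*, vol. 29, no. 1, pp. 41–59, 1958.

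[18] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, pp. 26–39, 1986.

[19] D. Angluin, M. J. Fischer, and H. Jiang, "Stabilizing consensus in mobile networks," in *Proc. Int. Conf. Distrib. Comput. Sensor Syst.*, 2006.

[20] A. C.-C. Yao, "Some complexity questions related to distributive computing," in *Proc. ACM Symp. Theory Comput.*, 1979, pp. 209–213.
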